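# ONLINE CACHING WITH A FETCHING BUDGET FOR ARBITRARILY CORRELATED DEMANDS: SAMPLES SUFFICE, MEAN FORECASTS DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers the problem of maximizing the cache hit under a budget on the fetching cost, when the demands are non-stationary and arbitrarily correlated across files and time. The benchmark is the best causal policy that knows the law of the demands. We show that a predictor which can *sample* future demands suffices to obtain a fraction $1-\epsilon$ of this benchmark, up to an inverse polynomial additive error, with the same cache and the same budget. The running time is $n^{c(\epsilon)\log^* n}$, where $n$ is the problem size and $\log^*$ is the iterated logarithm. For networks in which each user reaches at most $d$ caches, we obtain the fraction $1-(1-1/d)^d-\epsilon$, as in static placement. For general submodular hit functions, we obtain $1/9-\epsilon$ in polynomial time. In contrast, the exact conditional *means* of all future demands cannot guarantee more than a fraction $\mathcal O(1/\log(F/C))$, where $F$ is the catalog size and $C$ is the cache size.

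***Index Terms*—** Caching, fetching cost, correlated demands, drift-plus-penalty, approximation scheme, prediction.

## 1. INTRODUCTION

A cache earns hits by storing the right files, and pays for each file that it downloads. Shashank and Bharath [1] asked how to maximize the cache hit under a budget on the average fetching cost, with no restriction on the correlation of the demands. They feed a forecast to a Drift-Plus-Penalty (DPP) rule [2], and judge the forecast by its Mean Squared Error (MSE). Two questions lie behind that work. What must a predictor supply? Once it is supplied, can the optimum be approached efficiently? The natural target is the best causal policy that knows the demand law, since no predictor built on the same observations can beat it. That policy solves a dynamic program with exponentially many cache states and histories.

Several lines of work address parts of this problem. The regret bounds in [3, 4, 5] compare with a static placement. For paging with a known request distribution, the rule of [6] is within a constant factor of the best causal policy, and [7] improves the factor to 2. The method of [8] is logarithmically competitive against the offline optimum. These paging results count misses and have no fetching budget. For metrical task systems, [9] approaches the best causal policy in time polynomial in the number of states, provided the requests are Markov.

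Under general correlations, Chen and Goldberg [10] solve bounded optimal stopping from a sampler in polynomial time for any fixed accuracy. This extends to a constant number of stops [11], whereas a cache makes an unbounded number of fetches. The packing algorithms of [12] allow many decisions, but have an additive error $\epsilon T$ and a cost exponential in $\mathrm{poly}(1/\epsilon)$. Such a bound says little when the hit is far below its peak value, as happens with a tight budget or a skewed popularity. An example in [12] also shows that certainty equivalent control can lose a constant fraction of the optimum.

**Contributions of the paper:** We answer both questions.

- For a single cache, a sampling predictor gives a fraction $1-\epsilon$ of the optimum in almost polynomial time (Theorem 1). To our knowledge, this is the first such guarantee for arbitrary demand laws. The main tool is a random clock that cuts time into pieces in which few fetches are worthwhile. Each round of its construction reduces the excess of cuts from a factor $x$ to $\mathcal O(\log x)$.
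- For caching networks, we match the static placement ratio of [13] at bounded degree, and give a polynomial time constant factor in general (Theorem 2).
- No policy that learns about the law only through its observations and mean forecasts can secure a constant fraction, even if the forecasts are exact and cover the whole future (Theorem 3).

## 2. CACHING MODEL AND PROBLEM SETUP

There are $F$ files and $T$ slots. The demand vector in slot $t$ is $\Theta_t=(\theta_{f,t})_f$. At the beginning of slot $t$, the server receives an observation $O_t$. It contains the past demands and any side information, and may or may not determine $\Theta_t$. The joint law of observations and demands is arbitrary, and is not affected by caching decisions.

A *causal policy* chooses a set $Z_t$ of at most $C$ files using $O_1,\dots,O_t$ and independent random seeds. With $Z_0=\emptyset$, its hit and fetching cost are
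$$H=\sum_{t=1}^T\sum_{f\in Z_t}\theta_{f,t},\qquad S=\sum_{t=1}^T|Z_t\setminus Z_{t-1}|.$$
For a budget $B=\nu T$, the benchmark is
$$\Phi^*=\sup\{\mathbb E H:\ \text{causal policies with } \mathbb E S\le B\}. \tag{1}$$

**Assumption 1** *The demands lie in $[0,1]$. The budget suffices to fill the cache once, i.e., $B\ge C$.*

**Assumption 2** *Given $O_1,\dots,O_t$, with $t\ge0$, a sampler returns an independent draw of the remaining observations and demands from their conditional law.*

Sampler calls and arithmetic operations have unit cost. Without loss of generality, $B\le CT$. Inexact samplers are covered by Corollary 1.

In the *network* model, caches $j=1,\dots,J$ have sizes $C_j$, fetching costs $S_j$ and separate budgets $B_j\ge C_j$. A placement $Z$ is a set of pairs $(j,f)$. There are $M$ request types, and the hit in slot $t$ is
$$h_t(Z)=\sum_{q=1}^M\theta_{q,t}\,g_q(Z).$$
Each $g_q$ is monotone and submodular, takes values in $[0,1]$, vanishes at $\emptyset$, and can be evaluated at unit cost. The network is *bipartite of degree $d$* if each $g_q$ indicates whether a file $f_q$ is stored somewhere in a set $\mathcal N_q$ of at most $d$ caches. The benchmark is (1) with one constraint per cache. A single cache has $J=1$ and $M=F$.

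For an additive tolerance $\eta>0$, let $n=\max\{2,F,T,J,M,\lceil1/\eta\rceil\}$.

### 2.1. Sampled-DPP Algorithm

Virtual queues turn the budgets into prices. Let $\zeta=1/(13n^{10})$. Call a subroutine *$\alpha$-good* if, for every price vector $\lambda\in[\zeta,1/\zeta]^J$, it is a causal policy satisfying
$$\mathbb E\Big[H-\sum_j\lambda_jS_j\Big]\ \ge\ \alpha\Phi^*-\sum_j\lambda_jB_j-\zeta. \tag{2}$$

**Algorithm 1: Sampled-DPP**

1. Set $V=4n^6$, $R_0=48n^{14}$ and $Q_j(0)=0$.
2. For $r=0,\dots,R_0-1$, run the subroutine on a fresh sampled trajectory with prices $\lambda_j(r)=\zeta+Q_j(r)/V$. Then set $Q_j(r+1)=\max\{Q_j(r)+S_j(r)-B_j,0\}$.
3. With probability $1/(2n^3)$, store nothing. Otherwise, draw $r$ uniformly and run the subroutine on the real demands with prices $\lambda(r)$.

The difficulty lies in the subroutine, and we construct two. *Clock-Cache* (Sec. 8) splits the cache into small groups, splits time by a clock, and solves each piece almost optimally. *Lease-Cache* (Sec. 11) fetches a file into a memory cell if it is expected to earn $9\lambda$ new hits before the earlier commitments of that cell earn $3\lambda$.

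## 3. PERFORMANCE GUARANTEES OF SAMPLED-DPP

The main result, proved in Sec. 8, is the following.

**Theorem 1** *For a single cache, every $\epsilon\in(0,1)$ and every demand law, Sampled-DPP with Clock-Cache satisfies*
$$\mathbb E H\ge(1-\epsilon)\Phi^*-\eta,\qquad \mathbb E S\le\nu T.$$
*Its running time is at most $n^{c(\epsilon)\log^*n}$, where $c(\epsilon)$ is polynomial in $1/\epsilon$.*

The placements are integral, and $\eta$ bounds the additive error over the entire horizon. The next result is proved in Sec. 11.

**Theorem 2** *In the network model, there are causal policies that meet every budget and achieve $\mathbb EH\ge\alpha\Phi^*-\eta$ in the following cases.*

*(1) For bipartite networks of degree $d$, $\alpha=1-(1-1/d)^d-\epsilon$, in time $n^{c(\epsilon,d)\log^*n}$.*

*(2) For arbitrary networks, $\alpha=1/9-\epsilon$, in time polynomial in $n$ and $1/\epsilon$.*

Now apply Theorem 1 to $R$ consecutive blocks of $T$ slots. Let $\Phi_r^*$ be the value of (1) in block $r$, conditioned on the earlier blocks. Suppose that the sampler follows a learned model whose law for block $r$ is within total variation distance $\Delta_r$ of the true conditional law. Let $\Delta$ be the average of the $\Delta_r$.

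**Corollary 1** *Let $\gamma=C\sqrt{\ln(2/\delta)/(2R)}$. With probability at least $1-\delta$,*
$$\frac1{RT}\sum_r\big[(1-\epsilon)\Phi_r^*-H_r\big]\le\frac\eta T+C\Big(2+\frac C\nu\Big)\Delta+\gamma,\qquad \frac1{RT}\sum_rS_r\le\nu+C\Delta+\gamma.$$

*Proof:* Both $H_r$ and $S_r$ lie in $[0,CT]$, so changing the law moves their means by at most $CT\Delta_r$. A policy that is feasible under the true law becomes feasible under the model if it is used with probability $1/(1+C\Delta_r/\nu)$. The optimum under the model is therefore at least $\Phi_r^*-CT\Delta_r(1+C/\nu)$. Apply Theorem 1 under the model, return to the true law, and use the Azuma–Hoeffding inequality. ∎

**Remark:** The randomness of the demands does not enter $\Delta$; only the modeling error does. By Pinsker's inequality, $\Delta$ is controlled by the excess log-loss of the predictor. The exponent $c(\epsilon)$ is large, so Theorem 1 is a statement about what is attainable. Lease-Cache is much lighter, with only two levels of nested sampling.

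## 4. LIMITS OF MEAN FORECASTS

The best predictor in the MSE sense is the conditional mean. A *mean-forecast policy* receives, in slot $t$, the observations and the exact values $\mathbb E[\Theta_u\mid O_1,\dots,O_t]$ for all $u\ge t$. It may know a family that contains the law, but it is not told the law. It may store fractions of files and use unlimited computation. The following is proved in Sec. 12.

**Theorem 3** *For integers $m\ge2$ and $C\ge1$, let $F=16Cm^22^m$, $T=m^m$ and $B=2Cm$. There is a finite family of laws, each with zero one-step prediction error, with the following property. If a mean-forecast policy has $\mathbb ES\le\beta B$ under every law in the family, where $\beta\ge1$, then under some law in the family*
$$\mathbb EH<\frac{9\beta}{m-1}\,\Phi^*=\mathcal O\Big(\frac{\beta}{\log(F/C)}\Big)\Phi^*.$$

**Remark:** The bounds in the proof add up over independent repetitions of the instance. Over a block of many repetitions, a lookahead genie with a hard budget asymptotically matches our benchmark policy, by the law of large numbers. Hence a loss that vanishes with the one-step MSE, as asserted in Theorem 1 of [1], is not attainable in general. We use no result from [1].

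## 5. CONCLUSIONS

For arbitrarily correlated demands, the best causal policy under a fetching budget can be approached in almost polynomial time from samples of the future. Mean forecasts cannot secure any constant fraction of it. This supports training caching predictors as generative models. We do not know whether the factor $\log^*n$ in the exponent is necessary, or whether $1/9$ can be raised to $1-1/e$ for general networks.

## 6. REFERENCES

[1] Shashank P. and B. N. Bharath, "Online caching with fetching cost for arbitrary demand pattern: A drift-plus-penalty approach."

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan and Claypool, 2010.

[3] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *IEEE INFOCOM*, 2019.

[4] S. Mukhopadhyay and A. Sinha, "Online caching with optimal switching regret," in *IEEE ISIT*, 2021.

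[5] D. Paria and A. Sinha, "LeadCache: Regret-optimal caching in networks," in *NeurIPS*, 2021.

[6] C. Lund, S. Phillips, and N. Reingold, "Paging against a distribution and IP networking," *J. Comput. Syst. Sci.*, 1999.

[7] C. Pabbaraju and A. Vakilian, "New and improved bounds for Markov paging," in *ICALP*, 2025.

[8] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, "Online algorithms via minimax and posterior matching," arXiv:2608.01616.

[9] C. Coester and A. Tudose, "Markov metrical task systems," arXiv:2611.37867.

[10] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

[11] Y. Chen, Ph.D. dissertation, Cornell University, 2021.

[12] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[13] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

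[14] M. A. Bender, R. Das, M. Farach-Colton, and G. Tagliavini, "An associativity threshold phenomenon in set-associative caches," in *SPAA*, 2023.

[15] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Information and Control*, 1986.

[16] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

[17] A. Chakrabarti and S. Kale, "Submodular maximization meets streaming: Matchings, matroids, and more," *Math. Program.*, 2015.

## 7. USEFUL LEMMAS

Let $\mathcal G_t$ be generated by the observations and all random seeds used up to slot $t$, including those of any comparison policy. Set $\mathcal G_{T+1}=\mathcal G_T$. All stopping times refer to this filtration.

Our subroutines are stacks of *layers*. A layer of size $N$ is an online procedure that acts at no more than $N$ times $t\ge0$, with at most $N$ operations each time. An operation may request an estimate of $\mathbb E[Y\mid\mathcal G_t]$, where $|Y|\le N$. Here $Y$ must be computable in $N$ operations from the present state of the layer and the full trajectories of the demands and the *lower* layers. To answer a request, draw $m$ continuations from the sampler, run the lower layers on each from their present state with fresh seeds, and average.

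**Lemma 1** *With $m=(ND)^{\mathcal O(1)}$, a stack of $D$ layers runs in time $(ND)^{\mathcal O(D)}$. Except with probability $1/N$, it coincides with an ideal stack in which every estimate is within $1/N$ of its target and obeys all $\mathcal G_t$-measurable bounds that $Y$ obeys.*

*Proof:* Each layer multiplies the time by $\mathcal O(mN^3)$. Thus a run forms $(mN)^{\mathcal O(D)}$ averages, including nested ones. Define the ideal stack from the bottom up, by projecting each average onto the interval of radius $1/N$ around the true conditional mean under the ideal lower layers. The result lies between the average and that mean, so it obeys the stated bounds. By Hoeffding's inequality, a projection changes an average with probability at most $2e^{-m/(2N^4)}$. If none does, the two stacks agree. A union bound completes the proof. ∎

We analyze ideal stacks from now on. Taking $N$ to be a large enough polynomial, the resulting error in (2) is at most $\zeta/2$.

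**Lemma 2** *Let $\kappa>0$. In proving (2), we may assume that $\Theta_t$ is known at the start of slot $t$ and that the hit in one slot is at most $\kappa$. This costs one layer, an error $\zeta/2$, and a factor $\lceil n/\kappa\rceil$ in the horizon.*

*Proof:* Replace $\Theta_t$ by an estimate of $\mathbb E[\Theta_t\mid\mathcal G_t]$. The expected hit of any causal policy changes by at most $n^2/N$. Spread this estimate evenly over $\lceil n/\kappa\rceil$ mini-slots. Every policy on slots is a policy on mini-slots. Conversely, all mini-slots of a slot can be simulated at its start, since they bring no new observation. Using the placement of a uniformly chosen mini-slot preserves the expected hit. By the triangle inequality, it increases no fetching cost. ∎

The next lemma is the expansion of Chen and Goldberg [10]. We prove it in the form that we need.

**Lemma 3** *Let $Y_u\in[0,b]$, $t\le u\le T+1$, be an adapted process computed by lower layers. With $I=\lceil2b/\delta\rceil$ more layers of size $N\ge4I/\delta$, one can compute a $\mathcal G_t$-measurable $v\in[0,b]$ and a stopping time $\hat\tau\ge t$ such that, for every stopping time $\tau\in[t,T+1]$,*
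$$\mathbb E[Y_\tau\mid\mathcal G_t]-\delta\le v\le\mathbb E[Y_{\hat\tau}\mid\mathcal G_t]+\delta.$$

*Proof:* Put $A^1_u=b-Y_u$. Recursively, let $\mu^i=\min_uA^i_u$, let $\hat\mu^i_u$ estimate $\mathbb E[\mu^i\mid\mathcal G_u]$, and put $A_u^{i+1}=A_u^i-\hat\mu_u^i$. By Lemma 1, $0\le\hat\mu^i_u\le A^i_u$ and $\hat\mu^i_{T+1}=\mu^i$. Hence the $\mu^i$ are non-increasing and have sum at most $b$, so $\mu^I\le\delta/2$.

Let $\hat\tau$ be the first $u$ with $A_u^I\le\delta/2$, and put $v=b-\sum_{i<I}\hat\mu^i_t$. Since $v=Y_t+A^I_t$, it lies in $[0,b]$. For any $\tau$,
$$Y_\tau=b-\sum_{i<I}\hat\mu^i_\tau-A_\tau^I.$$
Optional stopping gives $|\mathbb E[\hat\mu^i_\tau\mid\mathcal G_t]-\hat\mu_t^i|\le2/N$. The claims now follow from $A^I_\tau\ge0$ and $A^I_{\hat\tau}\le\delta/2$. ∎

## 8. PROOF OF THE MAIN RESULT

Fix $\epsilon<1/8$. We construct Clock-Cache and show that it is $(1-8\epsilon)$-good. Sec. 8.2 then gives Theorem 1 after renaming $\epsilon$. The construction reduces the cache to constant size, solves the problem with a bounded number of changes, and cuts time so that a bounded number suffices.

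Measure hits in units of $\lambda$, and call $H-S$ the *profit*. By Lemma 2, the hit $r_t(s)$ of a set $s$ is known at the start of slot $t$ and is at most 1. Until Sec. 8.2, and in Secs. 9 and 10, $T\ge2$ counts mini-slots. The first step is hashing, as in set-associative caches (see, e.g., [14]).

**Lemma 4** *There are integers $G$ and $K=\mathcal O(\epsilon^{-3})$ with $GK\le C$, and a random choice of $G$ disjoint groups of files, with the following property. Every policy can be converted into one that stores only grouped files, at most $K$ per group, fetches no more, and keeps a fraction $1-2\epsilon$ of the expected hit.*

*Proof:* Let $K_0=\lceil4/\epsilon^3\rceil$. If $C<K_0$, use one group and $K=C$. Otherwise let $G=\lfloor C/K_0\rfloor$ and $K=\lfloor C/G\rfloor\in[K_0,2K_0)$. Independently for each file, discard it with probability $\epsilon$, and otherwise assign it to a uniform group.

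When the given policy fetches $f$ in slot $t$, admit $f$ if it is not discarded and fewer than $K$ other files of $Z_t$ share its group. Keep it until the given policy evicts it. The admitted files present in a group all belonged to $Z_t$ at the latest of their admissions, so there are at most $K$.

The number of other files of $Z_t$ in the group of $f$ is binomial, with mean at most $(1-\epsilon)(K+1)\le K-\epsilon K/2$. By Chebyshev's inequality, it reaches $K$ with probability at most $4/(\epsilon^2K)\le\epsilon$. Since the grouping is independent of the demands and the given policy, the claim follows. ∎

Condition on the grouping and consider one group. Its *states* are its subsets of size at most $K$. A *segment* begins at a stopping time, selects a state, and holds it until just before a second stopping time. It must end, at the latest, once its accumulated hit reaches 1, so it earns less than 2. Empty segments are allowed. A *$k$-segment policy from $\sigma$* starts with an empty cache at time $\sigma$ and consists of at most $k$ consecutive segments. Set
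$$L=1+\frac{16(K+1)}\epsilon,\qquad k=\Big\lceil\frac{L+1+K}\epsilon\Big\rceil.$$

**Lemma 5** *Let $\rho\le T+1$ be a stopping time computed by lower layers. With $\mathrm{poly}(1/\epsilon)$ more layers, one can compute an adapted process $W_t(\rho)$ such that, for every stopping time $\sigma$, the following hold on the event $\sigma<\rho$.*

*(a) A computable $k$-segment policy $\pi(\sigma,\rho)$ from $\sigma$ ends by $\rho$ and has expected profit at least $W_\sigma(\rho)-\epsilon$, given $\mathcal G_\sigma$.*

*(b) Every $k$-segment policy from $\sigma$ that ends by $\rho$ has expected profit at most $W_\sigma(\rho)+\epsilon$, given $\mathcal G_\sigma$.*

*Proof:* See Sec. 9.

A *clock* is an adapted set $\mathcal T\subseteq\{2,\dots,T\}$ of *ticks*. Put $\rho_0=1$, and let $\rho_i$ be the $i$-th tick, or $T+1$ if there is none. The nonempty intervals $[\rho_i,\rho_{i+1})$ are its *pieces*. The clock is *light* if, for every stopping time $\sigma$, every $k$-segment policy from $\sigma$ that stays within the current piece has conditional expected profit at most $L+1$. The clock that ticks in every slot is light. Each tick may cost $K$ fetches, so we need a light clock with few ticks.

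**Thinning a clock.** Let $\ell^*=\lceil\log_2T\rceil$. For $0\le\ell\le\ell^*$, the *level-$\ell$ windows* are the intervals $[\rho_{i-2^\ell},\rho_i)$, where $i$ is a positive multiple of $2^\ell$. Let $i_\ell(t)$ be the end index of the level-$\ell$ window containing $t$. Call a window with end index $i$ *heavy* if $W_t(\rho_i)>L$ in one of its slots $t$.

In each slot $t$, find the smallest $\ell\ge1$ with $W_t(\rho_{i_\ell(t)})>L$. If it exists, *mark* the index $i_{\ell-1}(t)$. The thinned clock $\mathcal T'$ keeps the ticks with marked indices.

**Lemma 6** *If $\mathcal T$ is light, then $\mathcal T'$ is a light clock. If each level $\ell\ge1$ has at most $P$ heavy windows in expectation, where $P>0$, then*
$$\frac{\mathbb E|\mathcal T'|}P\le4+2\log_2\max\Big\{1,\frac{\mathbb E|\mathcal T|}P\Big\}.$$

*Proof:* See Sec. 10.

Repeating a logarithmic reduction is familiar from symmetry breaking [15]. Here it keeps the depth of nested sampling small.

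**Clock-Cache.** In each group, start from the clock that ticks in every slot and thin it $\log^*(TL)$ times. Consider the following candidate policies.

- The *piece policy* runs $\pi(\rho_i,\rho_{i+1})$ in every piece of the final clock.
- For each round and each level $\ell\ge1$, a *window policy* runs $\pi(\sigma,\rho_i)$ in every heavy window, from the first slot $\sigma$ with $W_\sigma(\rho_i)>L$. At other times it stores nothing.

Before slot 1, estimate the expected profit of each candidate to within $\epsilon/2$. Then follow the one with the largest estimate.

Within a round, all groups and all indices $i$ share the same layers. There are $\mathrm{poly}(1/\epsilon)\log^*n$ layers, each of size $n^{\mathrm{poly}(1/\epsilon)}$. Lemma 1 gives the stated running time.

### 8.1. Average cache hit

Let $\Pi$ be the largest expected profit of a candidate. Windows of one level are disjoint. By Lemma 5(a), a window policy earns at least $L-1$ times its expected number of heavy windows. Hence $\Pi\ge0$, and Lemma 6 applies in every round with
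$$P=\frac{\Pi+1}{L-1}.$$
The quantity $y=\mathbb E|\mathcal T|/(8P)$ is initially at most $TL$. Lemma 6 gives $y'\le2$ if $y\le4$, and $y'\le(5+\log_2y)/4\le\log_2y$ otherwise. The final clock is therefore light and satisfies
$$\mathbb E|\mathcal T|\le16P. \tag{3}$$

Take any comparison policy for the group, with hit $H'$ and fetching cost $S'$. By postponing evictions, assume that each change of state involves a fetch. Within each piece, begin a new segment at the start of the piece, at each change of state, and whenever the hit of the current segment has reached 1. Apart from the first segment of each piece, there are at most $H'+S'$ segments in total.

Divide the segments of each piece into consecutive batches of $k$, the last possibly shorter. Each batch begins at a stopping time. Restarting it from an empty cache costs at most $K$, and costs nothing in slot 1. Lemma 5(b) bounds the first batch of each piece. There are at most $(H'+S')/k$ other batches, and by lightness each has conditional expected profit at most $L+1+K$. Therefore
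$$\mathbb E[H'-S']\le\mathbb E\sum_{\text{pieces}}\big(W_{\rho_i}(\rho_{i+1})+\epsilon\big)+K\,\mathbb E|\mathcal T|+\epsilon\,\mathbb E[H'+S'].$$
Applying Lemma 5(a) to the piece policy, and then (3), gives
$$(1-\epsilon)\mathbb EH'-(1+\epsilon)\mathbb ES'\le\Pi+2\epsilon+16(K+1)P=(1+\epsilon)\Pi+3\epsilon.$$
The selected candidate thus has expected profit at least
$$\Pi-\epsilon\ \ge\ (1-2\epsilon)\mathbb EH'-\mathbb ES'-4\epsilon.$$

Now take any policy that is feasible in (1). Follow it with probability $1-4\epsilon$, store nothing otherwise, and apply Lemma 4. Sum the last bound over the $G\le C\le B$ groups, restore the units, and take the supremum over feasible policies. This yields
$$\mathbb E[H-\lambda S]\ge(1-2\epsilon)^2(1-4\epsilon)\Phi^*-\lambda(1-4\epsilon)B-4\epsilon\lambda B\ge(1-8\epsilon)\Phi^*-\lambda B.$$
Adding the errors from Lemmas 1 and 2 proves (2).

### 8.2. Average fetching cost constraint

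This step is the drift argument of [2]. It applies to any $\alpha$-good subroutine with $\alpha\ge0$ and any $J$. We have $H,S_j,B_j\le n^2$. The queue update and (2) give
$$\begin{aligned}\tfrac12\mathbb E\|Q(r+1)\|^2-\tfrac12\mathbb E\|Q(r)\|^2&\le n^5+V\,\mathbb E\sum_j(\lambda_j(r)-\zeta)(S_j(r)-B_j)\\&\le n^5+V\big(\mathbb EH(r)-\alpha\Phi^*+\zeta(1+n^3)\big).\end{aligned}$$
Sum over $r$. Since $n^5/V$ and $\zeta(1+n^3)$ are at most $1/(4n)$, the average of $\mathbb EH(r)$ is at least $\alpha\Phi^*-1/(2n)$. The same sum gives $\mathbb E\|Q(R_0)\|^2\le12R_0n^8$. Hence
$$\frac1{R_0}\sum_r\mathbb ES_j(r)\le B_j+\frac{\mathbb EQ_j(R_0)}{R_0}\le B_j+\frac1{2n^3}.$$
A run on the real demands with prices $\lambda(r)$ has the same law as round $r$. Because $B_j\ge1$, storing nothing with probability $1/(2n^3)$ restores $\mathbb ES_j\le B_j$. It loses at most $1/(2n)$ in hit. Thus $\mathbb EH\ge\alpha\Phi^*-\eta$, which proves Theorem 1. ∎

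## 9. PROOF OF LEMMA 5

We define $W^i_t(s)\in[0,2i]$ for $0\le i\le k$ and every state $s$. Put $W_t^i(s)=0$ if $i=0$ or $t\ge\rho$.

For $t<\rho$ and a state $s'$, let $e$ be the first $u>t$ such that $u=\rho$ or $\sum_{t\le x<u}r_x(s')\ge1$. Apply Lemma 3, with $\delta=\epsilon/k$, to
$$Y_u=\sum_{t\le x<u\wedge e}r_x(s')+W^{i-1}_{u\wedge e}(s')\in[0,2i].$$
Let $v_t^i(s')$ be the resulting estimate, and put
$$W_t^i(s)=\max_{s'}\big\{v_t^i(s')-|s'\setminus s|\big\}.$$
The choice $s'=s$ shows that this is nonnegative.

With $i$ segments left, the policy $\pi$ moves to a maximizer $s'$, holds it until $\hat\tau\wedge e$, and continues with $i-1$ segments. It stops at $\rho$. By induction on $i$, the right inequality of Lemma 3 shows that its conditional expected profit from $(t,s)$ is at least $W^i_t(s)-i\delta$. The left inequality shows in the same way that any policy with $i$ segments that ends by $\rho$ earns at most $W^i_t(s)+i\delta$. A policy with fewer segments is padded with empty ones.

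Both statements extend to stopping times by splitting over the events $\{\sigma=t\}$. Take $W_t(\rho)=W_t^k(\emptyset)$. For each $i$, all pairs $(t,s')$ share the same $\mathcal O(k^2/\epsilon)$ layers. ∎

## 10. PROOF OF LEMMA 6

An index $i$ can be marked only before time $\rho_i$, so $\mathcal T'$ is adapted.

Consider a $k$-segment policy from $\sigma$ that stays within a piece of $\mathcal T'$. Let $\ell$ be the level selected in slot $\sigma$, which is $\mathcal G_\sigma$-measurable.

- If $\ell=1$, the end of the current old piece is kept, and the lightness of $\mathcal T$ applies.
- If $\ell\ge2$, the policy ends by $\rho_i$, where $i=i_{\ell-1}(\sigma)$. By the minimality of $\ell$, $W_\sigma(\rho_i)\le L$. Lemma 5(b) bounds the profit by $L+\epsilon$.
- If no level is selected, apply Lemma 5(b) to the level-$\ell^*$ window, which ends at $T+1$.

Thus $\mathcal T'$ is light.

A tick marked through level $\ell$ has an index divisible by $2^{\ell-1}$. That index is also the middle or the end index of a heavy level-$\ell$ window. With $x=\mathbb E|\mathcal T|/P$, these two facts give
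$$\frac{\mathbb E|\mathcal T'|}P\le2\sum_{\ell\ge1}\min\{1,2^{-\ell}x\}.$$
At most $\log_2\max\{1,x\}$ terms equal 1, and the others sum to at most 2. ∎

## 11. PROOF OF THEOREM 2

### 11.1. Bipartite networks

We combine Theorem 1 with the Frank–Wolfe method [16]. On $[0,d]$, the function $\phi(y)=1-(1-y/d)^d$ is concave, with $0\le\phi'\le1$ and $|\phi''|\le1$. For a policy $Z$, let $y_{q,t}(Z)$ count the caches in $\mathcal N_q$ that store $f_q$ in slot $t$. Define
$$\Psi(y)=\mathbb E\sum_{q,t}\theta_{q,t}\,\phi(y_{q,t}).$$
A feasible policy $Z$ satisfies $\Psi(y(Z))\ge\phi(1)\,\mathbb EH$ and $\mathbb E\sum\theta_{q,t}y_{q,t}(Z)\le d\Phi^*$.

Let $Z^0$ store nothing, and put $y^0=0$ and $\gamma=\epsilon/(3d^2)$. Given $y^i$, apply Theorem 1 to each cache $j$, with budget $B_j$, accuracy $\epsilon/(3d)$, tolerance $\eta/(JM)$, and demands
$$\theta^{(j)}_{f,t}=\frac1M\sum_{q:\,j\in\mathcal N_q,\ f_q=f}\theta_{q,t}\,\phi'(y^i_{q,t}).$$
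Here the observations include the internal states of the earlier policies. A sampler is obtained by running those policies on sampled continuations. The result is a feasible network policy $Z^{i+1}$. Put $y^{i+1}=(1-\gamma)y^i+\gamma y(Z^{i+1})$.

Among feasible policies, $Z^{i+1}$ maximizes the linearization of $\Psi$ at $y^i$ up to an error $\epsilon\Phi^*/3+\eta$. Since $(a-b)^2\le d(a+b)$ on $[0,d]$, the second order loss in one step is at most $\gamma^2d^2\Phi^*$. By concavity, the gap $E_i=\phi(1)\Phi^*-\Psi(y^i)$ satisfies
$$E_{i+1}\le(1-\gamma)E_i+\gamma\big(2\epsilon\Phi^*/3+\eta\big).$$
After $I=\lceil\gamma^{-1}\ln(3/\epsilon)\rceil$ steps, $E_I\le\epsilon\Phi^*+\eta$.

Write $y^I=\sum_ip_i\,y(Z^i)$. Each cache independently draws an index $i$ from $p$ and follows its part of $Z^i$ throughout. Every budget is met. Given the demands and all the trajectories $Z^i$, suppose that cache $j$ stores $f_q$ with probability $x_j$. By the AM–GM inequality, request $q$ is served with probability
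$$1-\prod_{j\in\mathcal N_q}(1-x_j)\ge\phi(y^I_{q,t}).$$
Thus $\mathbb EH\ge\Psi(y^I)$. Each of the $I$ steps multiplies the running time by $n^{\mathrm{poly}(d/\epsilon)\log^*n}$. ∎

### 11.2. General networks

Assume $\epsilon<1/9$. By Lemmas 1 and 2, assume that $h_t$ is known at the start of slot $t$, that $h_t\le\epsilon\zeta$, and that all estimates are accurate to within $\epsilon\zeta$. View cache $j$ as $C_j$ cells.

A *lease* $e$ consists of a cell of some cache $j$, a file $f$ and a starting slot $\sigma$. We define its activity and weight recursively, in the order in which leases are created. Let $p_u^e$ be the total weight in slot $u$ of the earlier leases of the same cell. The lease is *active* in slot $t\ge\sigma$ if
$$\sum_{\sigma\le u<t}p^e_u<3\lambda_j.$$
When active, its *weight* is $w_t^e=h_t(U\cup\{(j,f)\})-h_t(U)$, where $U$ consists of the pairs of all earlier leases active in slot $t$. Otherwise its weight is zero. Marginal values frozen at insertion are also used in streaming submodular maximization [17].

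**Lease-Cache.** In slot $t$, estimate the *score* $\mathbb E[\sum_uw_u^e\mid\mathcal G_t]$ of every possible new lease starting at $t$. If some estimate is at least $9\lambda_j$, create that lease and repeat. Then let each cell store the file of its latest active lease, if any.

Weights do not depend on later leases, so all scores fit in one layer. Let $U_t$ consist of the pairs of all leases active in slot $t$. By telescoping, the total weight is $\Omega=\sum_th_t(U_t)\le n^2$. Each new lease adds at least $8\zeta$ to the conditional expected weight of the existing leases. Thus at most $n^2/(8\zeta)$ leases are created per slot, and we impose this cap on the non-ideal run too. The running time is polynomial.

*Profit of the algorithm.* Let $\Lambda$ be the sum of the prices $\lambda_j$ of all leases. The creation rule gives $\mathbb E\Omega\ge(9-\epsilon)\mathbb E\Lambda$.

By submodularity, the hit in a slot is at least the total weight of the leases whose files are stored. Any other active lease has its weight counted in $p_t^e$ for a later active lease $e$ of the same cell. Over the active slots of $e$, the $p_t^e$ sum to at most $(3+\epsilon)\lambda_j$. Hence $H\ge\Omega-(3+\epsilon)\Lambda$.

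A cell changes only when a lease starts or expires, so $\sum_j\lambda_jS_j\le2\Lambda$. Therefore
$$\mathbb E\Big[H-\sum_j\lambda_jS_j\Big]\ge\frac{4-2\epsilon}{9-\epsilon}\,\mathbb E\Omega. \tag{4}$$

*Bound on the benchmark.* For a feasible policy $Z^*$, monotonicity and submodularity give
$$h_t(Z^*_t)\le h_t(U_t)+\sum_{a\in Z_t^*}\big[h_t(U_t\cup\{a\})-h_t(U_t)\big]. \tag{5}$$
Assign each file fetched by $Z^*$ to a free cell for the duration of its stay. In each cell, make a cut after a slot whenever the total weight of its leases since the previous cut reaches $3\lambda_j$. The cuts split the stays into parts. Counting each part with its price $\lambda_j$, the total is at most $\sum_j\lambda_jS_j^*+\Omega/3$.

Each part starts at a stopping time $\sigma$. The lease with the same cell and file was rejected in the last pass of slot $\sigma$, so its score was at most $(9+\epsilon)\lambda_j$. That lease would have been active throughout the part, because the part contains no cut. By submodularity, its weights dominate the corresponding terms in (5). Summing over the parts and taking the supremum over $Z^*$,
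$$\Phi^*\le(4+\epsilon/3)\,\mathbb E\Omega+(9+\epsilon)\sum_j\lambda_jB_j. \tag{6}$$

Let $a=(4-2\epsilon)/\big((9-\epsilon)(4+\epsilon/3)\big)$. Then $a\ge1/9-\epsilon$ and $a(9+\epsilon)\le1$. By (4) and (6), Lease-Cache is $(1/9-\epsilon)$-good, and Sec. 8.2 completes the proof. ∎

## 12. PROOF OF THEOREM 3

The construction hides steady demand for a few files behind rare bursts for the others, so that both have the same mean. It repeats this inside every burst.

**The laws.** Identify the slots with the leaves of an ordered $m$-ary tree of depth $m$, and each node with its interval of slots. The root is *active*. Each child of an active node is active independently with probability $1/m$, and all other nodes are inactive. The activity of a node is observed when its interval starts. Each depth has one active node in expectation.

A law is specified by integers $\xi_{I,f}\in\{0,\dots,m\}$, one for each internal node $I$ and file $f$. Let $I_0\supset\dots\supset I_m=\{t\}$ be the nodes containing $t$, where $I_{j+1}$ is the $a_j$-th child of $I_j$. Let $j(f,t)$ be the least $j<m$ with $\xi_{I_j,f}\ge a_j$, or $m$ if there is none. With $j=j(f,t)$, put
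$$\theta_{f,t}=m^{j-m}\,\mathbf 1\{I_j\text{ is active}\}.$$
Under each law, the observations determine $\Theta_t$. We average over laws by drawing the $\xi_{I,f}$ independently, with
$$\Pr\{\xi_{I,f}\ge a\}=2^{-a}/m^2,\qquad1\le a\le m.$$

**The benchmark.** Call $f$ a *champion* of $I$ if $\xi_{I,f}=m$ and $\xi_{I',f}=0$ for every proper ancestor $I'$ of $I$. This has probability at least $2^{-m-1}/m^2$, independently across files. The mean number of champions is at least $8C$. By Chebyshev's inequality, there are at least $C$ with probability at least $5/6$.

A policy that knows the law stores $C$ fixed champions of the deepest active internal node containing $t$, if there are that many. It fetches at most $2C$ files per active internal node, so $\mathbb ES\le2Cm=B$. It earns $C/m$ in each inactive child of an active node with $C$ champions. In expectation there are $m$ active internal nodes, each with $m-1$ inactive children. Hence
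$$\mathbb E_\xi\Phi^*\ge\tfrac56(m-1)C. \tag{7}$$

**What the forecasts reveal.** Let $\mathcal H_t$ be generated by the seeds of the policy, the activities of the nodes that have started, and the bits $\mathbf 1\{\xi_{I,f}\ge a\}$ for which the $a$-th child of $I$ has started.

For $u\ge t$, let $I_b$ be the smallest node containing both $t$ and $u$. If $j(f,t)<b$, then $\theta_{f,u}=\theta_{f,t}$. Otherwise $j=j(f,u)\ge b$, and the forecast of $\theta_{f,u}$ is
$$m^{j-m}\,m^{-(j-b)}\,\mathbf 1\{I_b\text{ is active}\}=m^{b-m}\,\mathbf 1\{I_b\text{ is active}\},$$
which does not depend on $j$. All observations and forecasts are therefore $\mathcal H_t$-measurable. So is the placement $X_t\in[0,1]^F$ of a mean-forecast policy.

**The hit of a mean-forecast policy.** Demand with $j(f,t)=m$ occurs only in active leaves, so it contributes at most $C$ in expectation. Call all other demand *steady*, and attribute it to the node $I_{j(f,t)}$. We claim that, given $\mathcal H_t$, the expected steady demand for any file $f$ from slot $t$ onward is at most $3/m$.

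Among the internal nodes containing $t$, only $I_{j(f,t)}$ can still contribute. A higher node $I_j$ has $\xi_{I_j,f}<a_j$, and lower nodes are overridden throughout their intervals. The node $I_{j(f,t)}$ contributes at most $1/m$ per child. By the geometric tail of $\xi$, it does so for at most 2 children in expectation, counting the current one.

Next consider the active internal nodes that have not started. Each of the $m$ internal nodes containing $t$ has at most one later active child in expectation, and the subtree of such a child has at most $m$ active internal nodes in expectation. Their expected number is thus at most $m^2$. Their variables $\xi$ are independent of $\mathcal H_t$ and of the activities, so each contributes at most $\mathbb E\xi/m\le m^{-3}$. This proves the claim.

Since $X_{f,u}\le\sum_{t\le u}(X_{f,t}-X_{f,t-1})^+$, the claim bounds the expected steady hit by $3/m$ per unit fetched. Averaged over laws,
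$$\mathbb EH\le C+\frac3m\,\mathbb ES\le(1+6\beta)C\le7\beta C.$$
By (7), the average of $\mathbb EH-\frac{9\beta}{m-1}\Phi^*$ over laws is negative. It is therefore negative for some law. ∎
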